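\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\mathbb{E}_t}
\newcommand{\reals}{\mathbb{R}}

\title{A Short Analysis of Accelerated Mini-Batch\\ Stochastic Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Accelerated mini-batch stochastic dual coordinate ascent (ASDCA) is a method for regularized loss minimization, due to Shalev-Shwartz and Zhang, that converges at a linear rate. This paper gives a short proof of their convergence theorem, with the same rate and constants. We bound the primal step and the dual step by the same value of the Lagrangian, and this value cancels when the bounds are combined. What remains is a single squared norm, whose coefficient dictates the step size. Since the argument never expands the regularizer, it also covers general strongly convex regularizers, a case the original paper left open.
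\end{abstract}

\section{Introduction}

Regularized loss minimization asks for a vector $x \in \reals^d$ that minimizes
\[
P(x) = \frac1n \sum_{i=1}^n \phi_i(x) + g(x) ,
\]
where the losses $\phi_i : \reals^d \to \reals$ are convex and the regularizer $g : \reals^d \to \reals$ is strongly convex. Write $\psi^*(v) = \sup_z (v^\top z - \psi(z))$ for the conjugate of a function $\psi$. The Fenchel dual problem is to maximize, over $\alpha = (\alpha_1,\ldots,\alpha_n) \in \reals^{d\times n}$,
\[
D(\alpha) = -\frac1n \sum_{i=1}^n \phi_i^*(-\alpha_i) - g^*(\bar\alpha) ,
\qquad\text{where}\qquad \bar\alpha = \frac1n\sum_{i=1}^n \alpha_i .
\]

Suppose that the losses are $(1/\gamma)$-smooth and $g(x) = \frac\lambda2\|x\|^2$. Up to logarithmic factors, stochastic dual coordinate ascent (SDCA) then needs $n + 1/(\lambda\gamma)$ iterations, each touching one loss \citep{SZ13sdca}. Accelerated gradient descent needs $1 + 1/\sqrt{\lambda\gamma}$ iterations, each touching all $n$ losses \citep{Nes04}. \citet{SZ13} connected these two extremes by the following method, which touches $m$ losses per iteration.

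\begin{center}
\fbox{\begin{minipage}{0.82\linewidth}
\begin{center}\textbf{\texttt{Procedure ASDCA}}\end{center}
\begin{tabbing}
\quad\=\qquad\=\kill
\>\textbf{Input:} a batch size $m \in \{1,\ldots,n\}$ and a step size $\theta$\\
\>\textbf{Start} from $x^{(0)} = 0$ and $\alpha^{(0)} = 0$\\
\>\textbf{For} $t = 1,2,\ldots$\\
\>\>$u^{(t-1)} = (1-\theta)x^{(t-1)} + \theta\nabla g^*(\bar\alpha^{(t-1)})$\\
\>\>draw a fresh, uniformly random $m$-element set $I \subseteq \{1,\ldots,n\}$\\
\>\>$\alpha_i^{(t)} = (1-\theta)\alpha_i^{(t-1)} - \theta\nabla\phi_i(u^{(t-1)})$ if $i \in I$, and $\alpha_i^{(t)} = \alpha_i^{(t-1)}$ otherwise\\
\>\>$x^{(t)} = (1-\theta)x^{(t-1)} + \theta\nabla g^*(\bar\alpha^{(t)})$
\end{tabbing}
\end{minipage}}
\end{center}

Their main theorem says that a weighted sum of the primal and dual errors decays geometrically. Its proof, the only one we know of, writes out the change of this sum over one round and evaluates the resulting terms using the quadratic formula for $g$.

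We show that most of this computation can be avoided. The idea is to evaluate the Lagrangian at the \emph{new} point $\nabla g^*(\bar\alpha^{(t)})$, even though this point depends on the batch. There, an upper bound on the new primal value and a lower bound on the new dual value share a term, which therefore never has to be computed.

Section~\ref{sec:main} states the theorem and checks that it contains the original one. Section~\ref{sec:proof} proves it. Section~\ref{sec:related} compares the two proofs and credits the ideas we borrow.

\section{Main Results}\label{sec:main}

All norms are Euclidean, and $\lambda,\gamma > 0$. Each loss is convex, differentiable and $(1/\gamma)$-smooth, so that for all $z$ and $u$,
\begin{equation}\label{eq:smooth}
0 \le \phi_i(z) - \phi_i(u) - \nabla\phi_i(u)^\top(z-u) \le \frac{1}{2\gamma}\|z-u\|^2 .
\end{equation}
The regularizer is $\lambda$-strongly convex, meaning that $g - \frac\lambda2\|\cdot\|^2$ is convex. It need not be differentiable.

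We use three textbook facts about conjugates \citep[Chapters 4 and 5]{Beck17}. They are the equality case of the Fenchel--Young inequality, the $\gamma$-strong convexity of $\phi_i^*$, and the quadratic growth of a strongly convex function around its minimizer. For all $u,a,b,v,z \in \reals^d$ and $\theta\in[0,1]$,
\begin{align}
\phi_i^*(\nabla\phi_i(u)) &= \nabla\phi_i(u)^\top u - \phi_i(u) , \label{eq:FY}\\
\phi_i^*((1-\theta)a + \theta b) &\le (1-\theta)\phi_i^*(a) + \theta\phi_i^*(b) - \tfrac{\theta(1-\theta)\gamma}{2}\|a-b\|^2 , \label{eq:conj}\\
g(z) - v^\top z &\ge -g^*(v) + \tfrac\lambda2\|z - \nabla g^*(v)\|^2 , \quad\text{with equality at } z = \nabla g^*(v). \label{eq:growth}
\end{align}
The original proof also takes \eqref{eq:FY} and \eqref{eq:conj} as known. For its regularizer $g = \frac\lambda2\|\cdot\|^2$, fact \eqref{eq:growth} is just the expansion of $\frac\lambda2\|z - v/\lambda\|^2$.

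Let $\alpha^*$ maximize $D$, and put $\Delta P(x) = P(x) - D(\alpha^*)$ and $\Delta D(\alpha) = D(\alpha^*) - D(\alpha)$. Both are nonnegative, the first by weak duality.

\begin{theorem}\label{thm:main}
Let every $\phi_i$ be convex and $(1/\gamma)$-smooth, and let $g$ be $\lambda$-strongly convex. If $\theta \in [0,1)$ satisfies
\begin{equation}\label{eq:theta}
\frac{\theta}{1-\theta} + m\theta^2 \le \gamma\lambda\,(n - \theta m) ,
\end{equation}
then for every $t \ge 0$ the iterates of ASDCA satisfy
\[
m\,\E\,\Delta P(x^{(t)}) + n\,\E\,\Delta D(\alpha^{(t)}) \le (1 - \theta m/n)^t \left[ m\,\Delta P(x^{(0)}) + n\,\Delta D(\alpha^{(0)}) \right] .
\]
In particular, for $\theta,\epsilon > 0$, we have $\E[P(x^{(t)}) - D(\alpha^{(t)})] \le \epsilon$ whenever
\[
t \ge \frac{n}{m\theta}\,\log\left(\frac{m\,\Delta P(x^{(0)}) + n\,\Delta D(\alpha^{(0)})}{m\epsilon}\right) .
\]
\end{theorem}

Theorem~1 of \citet{SZ13} draws the same conclusions when\footnote{Their theorem is printed with $g(x) = \frac{1}{2\lambda}\|x\|^2$. This is a misprint: the surrounding text and the proof use $\frac\lambda2\|x\|^2$.} $g(x) = \frac\lambda2\|x\|^2$ and
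\begin{equation}\label{eq:old}
\theta \le \frac14\min\left\{1 ,~ \sqrt{\frac{\gamma\lambda n}{m}} ,~ \gamma\lambda n ,~ \frac{(\gamma\lambda n)^{2/3}}{m^{1/3}}\right\} .
\end{equation}
It is a special case of Theorem~\ref{thm:main}. Indeed, after division by $\gamma\lambda n$, condition \eqref{eq:theta} reads
\[
\frac{\theta}{(1-\theta)\gamma\lambda n} + \frac{m\theta^2}{\gamma\lambda n} + \frac{\theta m}{n} \le 1 ,
\]
and under \eqref{eq:old} the three terms are at most $\frac13$, $\frac1{16}$ and $\frac14$. This check does not use the last entry of the minimum. It also succeeds with $\frac13$ in place of the factor $\frac14$, because $\frac12 + \frac19 + \frac13 < 1$.

\section{Proof}\label{sec:proof}

We may assume that $D(\alpha^{(0)})$ is finite, since otherwise the claims are vacuous. By \eqref{eq:FY} and \eqref{eq:conj}, every $\phi_i^*(-\alpha_i^{(t)})$ is then finite. Define the Lagrangian
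\[
L(z,\alpha) = \frac1n\sum_{i=1}^n L_i(z,\alpha_i) ,
\qquad\text{where}\qquad L_i(z,a) = g(z) - a^\top z - \phi_i^*(-a) .
\]
Fix a round $t$, and let $\tE$ average over its batch $I$ with the earlier rounds held fixed. We drop the superscript $(t-1)$, write $+$ for the superscript $(t)$, and set
\[
w = \nabla g^*(\bar\alpha), \qquad w^+ = \nabla g^*(\bar\alpha^+), \qquad \delta = w^+ - w, \qquad \beta_i = -\nabla\phi_i(u) .
\]
None of $x,u,w,\alpha,\beta$ depends on $I$. The updates become
\[
x^+ = (1-\theta)x + \theta w^+ = u + \theta\delta ,
\qquad \alpha_i^+ = (1-\theta)\alpha_i + \theta\beta_i \quad (i \in I) ,
\]
and \eqref{eq:growth}, with $v = \bar\alpha^+$ and with $v = \bar\alpha$, gives
\begin{equation}\label{eq:LD}
L(w^+,\alpha^+) = D(\alpha^+) ,
\qquad L(w^+,\alpha) \ge D(\alpha) + \frac\lambda2\|\delta\|^2 .
\end{equation}

The term that will cancel is $L(w^+,\beta)$. We begin by showing that it controls the primal step, whichever batch is drawn.

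\begin{lemma}\label{lem:primal}
For every batch $I$,
\[
P(x^+) \le (1-\theta)P(x) + \theta L(w^+,\beta) + \frac{\theta^2}{2\gamma}\|\delta\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:FY}, $L_i(z,\beta_i) = g(z) + \phi_i(u) + \nabla\phi_i(u)^\top(z-u)$. Hence \eqref{eq:smooth} gives both $L(x,\beta) \le P(x)$ and $P(x^+) \le L(x^+,\beta) + \frac{1}{2\gamma}\|\theta\delta\|^2$. Finally, $L(x^+,\beta) \le (1-\theta)L(x,\beta) + \theta L(w^+,\beta)$ because $L(\cdot,\beta)$ is convex.
\end{proof}

On average, the dual step moves $\alpha$ a fraction $\theta m/n$ of the way to $\beta$. The second lemma says that the Lagrangian at $w^+$ follows suit, up to an error caused by the dependence of $w^+$ on the batch.

\begin{lemma}\label{lem:dual}
With $c = (1-\theta)\gamma$,
\[
n\,\tE D(\alpha^+) \ge \tE\left[(n - \theta m)L(w^+,\alpha) + \theta m\,L(w^+,\beta) - \frac{\theta}{2c}\|\delta\|^2\right] .
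\]
\end{lemma}
\begin{proof}
The function $h_i(z) = L_i(z,\beta_i) - L_i(z,\alpha_i)$ is affine, with gradient $r_i = \alpha_i - \beta_i$. Put $q = m/n$ and $\sigma_i = 1[i\in I] - q$. The equality in \eqref{eq:LD}, followed by \eqref{eq:conj} for each $i \in I$, gives
\begin{align*}
nD(\alpha^+) &\ge nL(w^+,\alpha) + \theta\sum_{i\in I}\Big(h_i(w^+) + \frac c2\|r_i\|^2\Big)\\
&= (n-\theta m)L(w^+,\alpha) + \theta m\,L(w^+,\beta) + \theta\Big(\sum_{i=1}^n \sigma_i h_i(w^+) + \frac c2\sum_{i\in I}\|r_i\|^2\Big) .
\end{align*}
Let $\xi = \sum_{i=1}^n\sigma_i r_i$. Since $\|c\,\xi + \delta\|^2 \ge 0$,
\[
\sum_{i=1}^n\sigma_i h_i(w^+) = \sum_{i=1}^n\sigma_i h_i(w) + \xi^\top\delta
\ge \sum_{i=1}^n\sigma_i h_i(w) - \frac c2\|\xi\|^2 - \frac1{2c}\|\delta\|^2 .
\]
The last sum has mean zero, as $h_i(w)$ does not depend on $I$. So it suffices to show that $\tE\|\xi\|^2 \le \tE\sum_{i\in I}\|r_i\|^2$.

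Two given distinct indices both lie in $I$ with probability $\rho = \frac{m(m-1)}{n(n-1)} \in [0,q^2]$ (take $\rho = 0$ if $n=1$). Thus $\tE\sigma_i^2 = q - q^2$, and $\tE\sigma_i\sigma_j = \rho - q^2$ for $i \ne j$. Therefore
\[
\tE\|\xi\|^2 = (q-\rho)\sum_{i=1}^n\|r_i\|^2 - (q^2-\rho)\Big\|\sum_{i=1}^n r_i\Big\|^2
\le q\sum_{i=1}^n\|r_i\|^2 = \tE\sum_{i\in I}\|r_i\|^2 . \qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
In Lemma~\ref{lem:dual}, bound $L(w^+,\alpha)$ from below by \eqref{eq:LD} and $\theta L(w^+,\beta)$ from below by Lemma~\ref{lem:primal}:
\begin{align*}
n\,\tE D(\alpha^+) \ge{}& (n-\theta m)D(\alpha) + m\,\tE P(x^+) - (1-\theta)mP(x)\\
&+ \frac{1}{2\gamma}\left(\gamma\lambda(n-\theta m) - m\theta^2 - \frac{\theta}{1-\theta}\right)\tE\|\delta\|^2 .
\end{align*}
The last term is nonnegative by \eqref{eq:theta}. Dropping it, rearranging, and adding $(n-m)D(\alpha^*)$ to both sides, we get
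\[
\tE\left[m\,\Delta P(x^+) + n\,\Delta D(\alpha^+)\right] \le (1-\theta)\,m\,\Delta P(x) + (1 - \theta m/n)\,n\,\Delta D(\alpha) .
\]
Since $\Delta P(x) \ge 0$, we may increase $1-\theta$ to $1-\theta m/n$. The first claim follows by taking full expectations and inducting on $t$. The second follows from the first, because $P(x) - D(\alpha) \le \Delta P(x) + \frac nm\Delta D(\alpha)$ and $(1-\theta m/n)^t \le e^{-t\theta m/n}$.
\end{proof}

\section{Discussion and Related Work}\label{sec:related}

The rate of ASDCA thus comes from comparing the Lagrangian at one primal point, $w^+$, and three dual points, $\alpha$, $\alpha^+$ and $\beta$. The algorithm, the potential $m\,\Delta P + n\,\Delta D$ and the rate are due to \citet{SZ13}. Two of their estimates reappear above with shorter derivations. Our Lemma~\ref{lem:primal} corresponds to Step~1 of their Lemma~3, and our bound on $\tE\|\xi\|^2$ is their Lemma~2.

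What disappears is the main computation of their proof. They collect the error of a round into three remainder terms and devote their Lemma~4 to the sign of the expected total. This involves solving for the full gradient in terms of the mean increment of $\bar\alpha$, expanding the quadratic $g^*$, and twice splitting a second moment into a squared mean and a variance. Two coefficients result, which are then controlled by six conditions on $\theta$. In our proof the full gradient and the regularizer stay inside $L$, and only the coefficient of $\|\delta\|^2$ needs a sign. This is also why a general $g$ requires no extra step. The starting point plays no role either, so any $(x^{(0)},\alpha^{(0)})$ may be used.

The individual tools are not new. Evaluating a lower model of the objective at its next minimizer, and letting its curvature absorb the smoothness error, is the estimate sequence argument of \citet{Nes04}. Lemma~\ref{lem:primal} is the usual primal step of that argument, in the form found in \citet{Tseng08}. \citet{DO19} and \citet{BL26} treat deterministic acceleration through duality gaps and accuracy certificates. Splitting a noise term at the previous iterate and completing a square is standard in accelerated stochastic approximation \citep{Xiao10,Lan12}. Paying for a random dual step with the strong convexity of $\phi_i^*$ goes back to the analysis of SDCA \citep{SZ13sdca}. \citet{LMH15} analyze MISO-Prox, a close relative of SDCA, as a method that maintains a lower bound on each loss by convex combinations. Our contribution is to observe that the Lagrangian of ASDCA, taken at the random point $w^+$, obeys an estimate sequence recursion in expectation (Lemma~\ref{lem:dual}), and that the theorem follows at once.

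Several later methods handle general strongly convex regularizers. Quartz \citep{QRZ14} is the closest to ASDCA. It has a direct primal-dual analysis and allows arbitrary sampling, but it averages the primal iterate only before the dual step and is not accelerated. Accelerated proximal SDCA \citep{SZ16} and SPDC \citep{ZX15} achieve better rates than ASDCA on ill-conditioned problems with small batches. These guarantees concern different iterations, so they do not yield Theorem~\ref{thm:main}, and none of them is used here.

\end{document}
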